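# Forgetting the Order of the Features: Dilation and Oracle Predictive Regions in Contaminated Bayesian Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are drawn i.i.d., and the order in which they are listed does not affect a Gaussian posterior predictive. We show that it becomes decisive once the prior is $\epsilon$-contaminated. Consider $N$ features in the proportional regime, and any fixed $\epsilon\in(0,1)$. If the agent conditions on the *list* of features, the Imprecise Highest Density Region (IHDR) has length at least of order $\sqrt N$. If the same agent conditions on the *set* of features, and the data follow the baseline model, then all the contaminated posterior predictives merge with the Gaussian one in total variation, at a polynomial rate. The convergence is uniform over all contaminations, with no independence, support or moment condition. The resulting IHDR has asymptotically the length of the Gaussian credible interval, yet it has asymptotically valid coverage for every deterministic teacher. For arbitrary responses of bounded mean square, its length is $O((N\log N)^{1/6})$.

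## 1 Introduction

Random feature (RF) regression fits a linear model on $N$ randomly drawn nonlinear features (Rahimi and Recht, 2007). With a Gaussian prior on the weights, its posterior predictive is a Normal distribution centered at the ridge predictor. Both the predictor and its predictive variance are well understood when $N$, the sample size $n$ and the dimension $d$ grow proportionally (Mei and Montanari, 2022; Baek et al., 2023).

Caprio et al. (2026) guard this model against misspecification by allowing a fraction $\epsilon$ of the prior, and a fraction $\eta$ of the likelihood, to be arbitrary. They bound the lower predictive from above by $(1-\eta)$ times the Gaussian one. They deduce that an adjusted Gaussian interval is no longer than the IHDR, and propose it as a surrogate. These bounds are one-sided, and in high dimension the gap is large. A contaminating point mass can fit the data better than the Gaussian prior does while predicting almost anything at the test input.

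Such a point mass exploits an odd piece of knowledge: which feature happened to be drawn first, which second, and so on. This leads to our question.

*How much of the imprecision of the Contamination RF model is due to the order in which its features are listed?*

**Our approach: conditioning on the set of features.** We keep the whole contamination class and update each member by Bayes' rule, but we condition on $\{\theta_1,\dots,\theta_N\}$ rather than on $(\theta_1,\dots,\theta_N)$. This amounts to symmetrizing the contamination. The class remains very large, since it includes dependent, sparse and heavy-tailed priors. Its least favorable member is still selected after seeing the data and the test input.

**Main results: oracle length with full protection.** At the baseline model, the order accounts asymptotically for *all* the imprecision caused by prior contamination. This holds on both sides of the interpolation threshold $N=n$, and at the threshold itself. Forgetting the order also preserves the coverage that the contamination class was meant to provide.

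**Relation to earlier work.** That conditioning can widen probability intervals is known as dilation (Seidenfeld and Wasserman, 1993), and Grünwald and Halpern (2004) show that it can be better to ignore an observation. Our results give an asymptotic instance in which the loss is unbounded. Restricted contaminations are classical in fixed dimension (Berger and Berliner, 1986), and exchangeable credal sets are studied by de Cooman et al. (2009). Merging of opinions (Blackwell and Dubins, 1962) concerns a fixed pair of priors as data accumulate. Here the posterior does not concentrate, and we need uniformity over priors.

The closest high-dimensional results come from empirical Bayes. Fan et al. (2023) prove consistency of near-maximizers of the marginal likelihood over i.i.d. priors with fixed compact support. Fan et al. (2026) estimate an i.i.d. sub-Gaussian prior by moments. Lee and Deb (2026) study merging of empirical Bayes and oracle posteriors for parametric i.i.d. priors when $N=o(n)$. Han and Niles-Weed (2024) compare permutation mixtures with product measures in sequence models. None of these results controls a worst-case predictive over all exchangeable priors.

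We borrow two devices: the splitting of the regression noise used by Fan et al. (2023), and Gaussian rounding to a lattice (Micciancio and Regev, 2007; Peikert, 2010). Our test statistics resemble those of Fan et al. (2026).

**Contributions.**

- We prove that the contaminated predictives merge uniformly (Theorem 3), which yields a converse to the IHDR bound of Caprio et al. (2026) once the order is forgotten (Corollary 3.1).
- We prove coverage uniformly over all teacher weights (Corollary 3.2).
- We bound the IHDR under arbitrary misspecification (Theorem 4). The exponent is optimal given the design properties that we use (Proposition 5).

**Organization.** Section 2 sets up the model. Section 3 treats merging and the IHDR, Section 4 treats misspecified responses, and Section 5 concludes. Proofs are in the appendix.

## 2 The Contamination RF Model

Let $x_1,\dots,x_n,\tilde x$ be uniform on $\mathbb S^{d-1}(\sqrt d)$ and let $\theta_1,\dots,\theta_N$ be uniform on the unit sphere, all independent. The matrices $X$ and $\Theta$ have rows $x_i$ and $\theta_j$. We let $d\to\infty$ with $N/d\to\psi_1$ and $n/d\to\psi_2$, both in $(0,\infty)$. Put
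$$z(x)=N^{-1/2}\big(\sigma(\langle x,\theta_j\rangle)\big)_{j\le N},\qquad \tilde z=z(\tilde x),$$
and let $Z$ have rows $z(x_i)$. The *baseline model* is
$$a\sim P^{\mathcal N}=\mathcal N(0,vI_N),\qquad y\mid a\sim\mathcal N(Za,I_n),\qquad \tilde y\mid a,y\sim\mathcal N(\langle\tilde z,a\rangle,1),\tag{1}$$
with $v>0$ fixed. Any fixed positive ridge penalty and noise level reduce to (1) by rescaling.

**Assumption.** The activation $\sigma$ is Lipschitz, and for $g\sim\mathcal N(0,1)$ the variable $\sigma(g)$ has mean zero and no atoms.

This covers tanh, erf and sine, as well as centered softplus, GELU and leaky ReLU. It does not cover ReLU.

Write $\ell_a(y)$ for the likelihood. For a prior $Q$, let $m_Q=\int\ell_a(y)\,Q(da)$ be its marginal likelihood and $p_Q$ its posterior predictive. For $P^{\mathcal N}$ we write $m_0$ and $p_0=\mathcal N(\hat f(\tilde x),s^2(\tilde x))$. The prior $(1-\epsilon)P^{\mathcal N}+\epsilon Q$ has predictive
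$$p_{\epsilon,Q}=\frac{(1-\epsilon)m_0\,p_0+\epsilon\, m_Q\,p_Q}{(1-\epsilon)m_0+\epsilon\, m_Q}.\tag{2}$$

**Lemma 1 (Forgetting the Order).** *Let $a\sim P$ be independent of $(X,\Theta,\tilde x)$. The law of $\tilde y$ given $X,\tilde x,y$ and the set $\{\theta_1,\dots,\theta_N\}$ is $p_{P^{\rm sym}}$, where $P^{\rm sym}$ is the average of $P$ over coordinate permutations.*

Let the test response also be contaminated at level $\eta$. The same prior credal set then gives two lower predictive probabilities. For Borel $S\ne\mathbb R$,
$$\underline P^{\rm list}(S)=(1-\eta)\inf_{Q}p_{\epsilon,Q}(S),\qquad \underline P^{\rm set}(S)=(1-\eta)\inf_{Q\text{ exchangeable}}p_{\epsilon,Q}(S).$$
Since (2) is a ratio of affine functions of $Q$, the infima are determined by point masses and their symmetrizations. Allowing finitely additive contaminations therefore changes nothing.

Fix $\epsilon\in(0,1)$ and $0\le\eta<\alpha<1$, and put $\beta=(1-\alpha)/(1-\eta)$. The IHDR lengths $W^{\rm list}$ and $W^{\rm set}$ are the infima of the Lebesgue measure $|S|$ over sets of lower probability at least $1-\alpha$.

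**Remark 1 (On the Updating Rule).** We use the generalized Bayes rule of Walley (1991). Caprio et al. (2026) use a pessimistic rule that bounds it from below. Our lower bounds on length carry over to any more conservative rule. Our upper bounds are specific to generalized Bayes.

Below, "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on the fixed parameters and may change from line to line.

## 3 Merging of the Posterior Predictives

For comparison, we first record what the classical point-mass argument gives when the order is retained.

**Proposition 2 (Conditioning on the List).** *Suppose that $\|y\|\le K\sqrt N$ w.h.p., for a constant $K$. Then $W^{\rm list}\ge c\sqrt N$ w.h.p. If $\sigma$ is real analytic and not affine, and $\psi_1>\psi_2$, then $W^{\rm list}=\infty$ w.h.p.*

The hypothesis holds in the baseline model, so this happens even when nothing is misspecified. Now define
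$$\Delta=\sup_{Q\text{ exchangeable}}d_{\rm TV}(p_{\epsilon,Q},p_0).$$

**Theorem 3 (Uniform Merging).** *Let $y$ follow the baseline model (1). For every $\psi_1,\psi_2,v$ and $\epsilon$ there is $c>0$ such that, w.h.p. over $(X,\Theta,y)$,*
$$\mathbb P_{\tilde x}\big(\Delta>N^{-c}\big)\le \exp(-N^{c}).$$
*In particular, w.h.p., simultaneously for all Borel $S\neq\mathbb R$,*
$$(1-\eta)\,p_0(S)-N^{-c}\le\underline P^{\rm set}(S)\le(1-\eta)\,p_0(S).$$

**Proof roadmap.** We use part of the observation noise to round the weights to a lattice. Every exchangeable prior then becomes a mixture of uniform distributions on permutation orbits, which we call types. Types of large norm cannot explain the data, and only $\exp(C(N\log N)^{1/3})$ types remain. Tests based on $Z^\top y$ reduce these to at most $\exp(\log^4N)$ types, all nearly Gaussian after smoothing. Their posteriors are close to the baseline posterior in transport distance. Since there are so few of them, a random test input distinguishes none from the baseline.

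### 3.1 Consequences for the Imprecise Highest Density Region

**Corollary 3.1 (Oracle Length).** *In the baseline model, w.h.p., the central interval of $p_0$ at level $\beta+N^{-c}$ has $\underline P^{\rm set}$-probability at least $1-\alpha$, and*
$$W^{\rm set}=2\,s(\tilde x)\,\Phi^{-1}\!\Big(\frac{1+\beta}{2}\Big)+O(N^{-c}).$$

The leading term is the length of the Gaussian surrogate of Caprio et al. (2026). It is bounded and does not depend on $\epsilon$. The next result shows that the IHDR still protects against a wrong prior.

**Corollary 3.2 (Coverage for Every Teacher).** *Let $S$ be a region chosen measurably from $X,\tilde x,y$ and the set of features, with $\underline P^{\rm set}(S)\ge1-\alpha$. Let $\mathbb P_a$ be the joint law of inputs, features and responses in (1) when the weights are a fixed vector $a$. Then*
$$\inf_{a\in\mathbb R^N}\mathbb P_a(\tilde y\in S)\ \ge\ \beta-\frac{1-\epsilon}{\epsilon}\,\mathbb E_0\Delta\ =\ \beta-o(1),$$
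*where $\mathbb E_0$ is the baseline expectation. Coverage is thus at least $1-\alpha-o(1)$ if $\tilde y$ is independently replaced by an outlier with probability $\eta$.*

**Remark 2 (Contaminating the Training Likelihood).** Suppose that $\ell_a(y)$ is also replaced by $(1-\eta)\ell_a(y)+\eta u(y)$, where $\eta>0$ and $u$ is any density not depending on $a$. Each posterior is then mixed with its prior, with any weight in $[0,1)$. Let $\Pi=\mathcal N(0,1+v\|\tilde z\|^2)$ be the baseline prior predictive. For $|S|<\infty$, the lower probability becomes
$$\min\{\underline P^{\rm set}(S),\ (1-\eta)(1-\epsilon)\Pi(S)\},$$
where the second term is approached by $Q=\delta_{\rho\mathbf 1}$ as $\rho\to\infty$. Theorem 3 therefore determines this envelope too, up to $N^{-c}$.

**Remark 3 (Variances Do Not Merge).** In the second case of Proposition 2, there is $u$ with $Zu=0$ and $\langle\tilde z,u\rangle=1$. Let $Q$ be the symmetrization of $\delta_{\rho u}$. The weights of $p_0$ and of $\mathcal N(\rho,1)$ in (2) stay bounded below as $\rho\to\infty$. The upper predictive variance is therefore infinite, even when the IHDR has oracle length.

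## 4 Bounding the IHDR under Misspecification

We now drop the assumption that $y$ follows (1). The next result covers any target function and noise for which the responses have bounded mean square.

**Theorem 4 (Arbitrary Responses).** *Suppose that $(X,\Theta,y)$ is independent of $\tilde x$ and that $\|y\|\le K\sqrt N$ w.h.p. Then, for all $\psi_1,\psi_2$, w.h.p.,*
$$W^{\rm set}\le C(N\log N)^{1/6}.$$

The proof uses the RF structure only through the properties of $Z$ and $\tilde z$ in Lemma 7. These properties do not allow a smaller exponent.

**Proposition 5 (The Exponent for General Designs).** *There are a diagonal $N\times N$ matrix $Z$ with $\frac12\le Z_{jj}^2\le1$ and a vector $y$ with $\|y\|\le\sqrt N$ such that the following holds. If $\tilde z$ is uniform on $\{\pm N^{-1/2}\}^N$, then the IHDR under exchangeable contamination has length at least $c(N/\log N)^{1/6}$ w.h.p.*

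## 5 Conclusion

At the baseline model, forgetting the order of the features takes the IHDR from diverging or infinite length to the length of the Gaussian interval. Coverage is retained for every teacher.

Several questions remain. We have not optimized the rate in Theorem 3, and we have not treated uncentered activations, ReLU or vanishing ridge. Away from the baseline, we do not know whether RF designs attain the exponent $1/6$, or whether the IHDR can be computed efficiently.

## References

- Baek, Y., Berchuck, S. I. and Mukherjee, S. (2023). Asymptotics of Bayesian uncertainty estimation in random features regression. arXiv:2306.03783.
- Berger, J. and Berliner, L. M. (1986). Robust Bayes and empirical Bayes analysis with ε-contaminated priors. *Ann. Statist.* 14.
- Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.
- Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.
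- Caprio, M., Papagiannouli, K., Chau, S. L. and Mukherjee, S. (2026). Robust predictive uncertainty and double descent in contaminated Bayesian random features. arXiv:2602.19126.
- de Cooman, G., Quaeghebeur, E. and Miranda, E. (2009). Exchangeable lower previsions. *Bernoulli* 15.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.
- Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.
- Grünwald, P. D. and Halpern, J. Y. (2004). When ignorance is bliss. *UAI*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
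- Mei, S. and Montanari, A. (2022). The generalization error of random features regression. *Comm. Pure Appl. Math.* 75.
- Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.
- Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO*.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Seidenfeld, T. and Wasserman, L. (1993). Dilation for sets of probabilities. *Ann. Statist.* 21.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

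## Appendix A. Proofs of the Results

Throughout, $N$ is large. We write $G=Z^\top Z$, $Z_j$ for the $j$th column of $Z$, and $Z_+$ for $Z$ with the row $\tilde z$ appended. Matrix norms are operator norms, and $\|\cdot\|_{\rm sg}$ is the sub-Gaussian norm. A *type* is an orbit of a lattice vector under coordinate permutations.

We use concentration on the sphere, Bernstein's inequality and standard singular value bounds for random matrices (Vershynin, 2018). We also use three further results.

- **(F1)** (Bobkov and Chistyakov, 2014, Theorem 1.) Let $M(V)$ be the essential supremum of the density of $V$. Independent vectors $V_j$ in $\mathbb R^r$ satisfy $M(\sum_jV_j)^{-2/r}\ge e^{-1}\sum_jM(V_j)^{-2/r}$.
- **(F2)** (Talagrand, 1995.) If $\xi$ has independent coordinates in $[-b,b]$ and $f$ is convex and 1-Lipschitz on the cube, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>u)\le Ce^{-cu^2/b^2}$.
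- **(F3)** (Talagrand, 1996.) If $\nu_0$ is Gaussian with covariance $\preceq v'I$, then any $\nu$ can be coupled with $\nu_0$ so that $\mathbb E\|w-w'\|^2\le2v'\,{\rm KL}(\nu\|\nu_0)$.

### A.1 Preliminaries

**Proof of Lemma 1.** Apply an independent uniform permutation to both the features and the weights, obtaining $\Theta'$ and $a'$. The responses and the set of features are unchanged. As the $\theta_j$ are i.i.d., $\Theta'$ is independent of $a$ and of the permutation. Hence $a'\sim P^{\rm sym}$ is independent of $(X,\Theta',\tilde x)$, and the predictive given $(X,\Theta',\tilde x,y)$ is $p_{P^{\rm sym}}$. This predictive is invariant under reordering of $\Theta'$, so it is also the predictive given only the set. ∎

**Lemma 6 (Counting Types).** *For $M\ge1$, the vectors in $\mathbb Z^N$ of squared norm at most $M$ form at most $\exp(CM^{1/3})$ types. Each has at most $CM^{1/3}$ distinct entries.*

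*Proof.* A type is determined by the multiplicities of its nonzero entries. For any $\kappa>0$, the number of types is thus at most
$$e^{\kappa M}\prod_{j\ne0}(1-e^{-\kappa j^2})^{-1}\le\exp(\kappa M+C\kappa^{-1/2}),$$
by comparison with an integral. Take $\kappa=M^{-2/3}$. For the second claim, the squares of $D\ge2$ distinct integers sum to at least $cD^3$. ∎

**Lemma 7 (Properties of the Design).** *For every $K'>0$ there is $\delta>0$ such that, w.h.p. over $(X,\Theta)$, the following hold. The constants $c$, $C$ and $L\ge1$ do not depend on $K'$.*

*(a) $\|Z_+\|\le L$ for every $\tilde x$. Over the randomness of $\tilde x$, $\|\langle\tilde z,u\rangle\|_{\rm sg}\le C\|u\|/\sqrt N$ for all $u$.*

*(b) For all $j$, we have $G_{jj}\ge c$, $\ \max_{i\ne j}|G_{ij}|\le C\sqrt{\log N/N}$ and $\ |\sum_{i\ne j}G_{ij}|\le C\sqrt{\log N}$.*

*(c) For every unit vector $u$, at most a fraction $e^{-K'N}$ of the permutations $\pi$ satisfy $\|Z\pi u\|\le\delta$. In particular, $\|Z\mathbf 1\|^2\ge cN$.*

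*Proof.* W.h.p., $\|\Theta\|\le C$ and $\|X\|\le C\sqrt d$. Write $x=\sqrt d\,g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^d$. Since $\|g\|$ is independent of $x$, the $L^2$ distance between $\langle x,\theta\rangle$ and $\langle g,\theta\rangle$ is $O(d^{-1/2})$. Hence $\iota:=\mathbb E\sigma(\langle x,\theta\rangle)=O(d^{-1/2})$.

(a) The map $x\mapsto\langle z(x),u\rangle$ has Lipschitz constant at most $C\|u\|/\sqrt N$. Its mean is $\iota\sum_ju_j/\sqrt N=O(\|u\|/\sqrt N)$. Concentration on the sphere gives the sub-Gaussian bound. The rows of $Z$ are independent given $\Theta$, so a net argument gives $\|Z\|\le C$. Finally, $\|z(x)\|\le|\sigma(0)|+C\|\Theta x\|/\sqrt N\le C$ for all $x$ on the sphere.

(b) Given $\Theta$, Bernstein's inequality puts all $G_{ij}$ within $C\sqrt{\log N/N}$ of
$$\frac nN\,\mathbb E_g\,\sigma(\langle g,\theta_i\rangle)\sigma(\langle g,\theta_j\rangle).$$
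For $i=j$ this is bounded below. For $i\ne j$, the Hermite expansion of the centered function $\sigma$ bounds its modulus by $C|\langle\theta_i,\theta_j\rangle|$. W.h.p. this is at most $C\sqrt{\log N/N}$ for all pairs.

For the row sums, condition on $X$ and $\theta_j$. The variables $G_{ij}$, $i\ne j$, are then i.i.d. with mean $\iota\langle Z_j,\mathbf 1\rangle/\sqrt N$. Each is a $C$-Lipschitz function of $\theta_i$, so its centered sub-Gaussian norm is $O(d^{-1/2})$. Moreover, $\max_j|\langle Z_j,\mathbf 1\rangle|\le C\sqrt{\log N}$ w.h.p., by independence of the $x_i$. Summing over $i$ and taking a union bound over $j$ proves the claim.

(c) Let $X'$ consist of the first $r=\lfloor\min(n,d)/4\rfloor$ rows of $X$. W.h.p. the singular values of $X'/\sqrt d$ lie in $[1/4,2]$. Fix such an $X$.

The projection $\zeta$ of $\sqrt d\,\theta$ on an $r$-dimensional subspace has density
$$\frac{\Gamma(d/2)}{\Gamma((d-r)/2)(\pi d)^{r/2}}\Big(1-\frac{\|\zeta\|^2}d\Big)_+^{(d-r-2)/2}\le(2\pi)^{-r/2}e^{-\|\zeta\|^2/4}.$$
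So the density of $X'\theta$ is at most $12^r$ times that of $\mathcal N(0,8I_r)$.

Let $V_j=\sigma(X'\theta_j)+\rho g_j$, with independent standard Gaussian vectors $g_j$. Then
$$M(V_j)\le(2\pi\rho^2)^{-r/2}(12\kappa_\rho)^r,\qquad \kappa_\rho=\sup_{b\in\mathbb R}\mathbb E_{g\sim\mathcal N(0,8)}\,e^{-(\sigma(g)-b)^2/2\rho^2}.$$
The level sets of $\sigma$ are Lebesgue null, so $\kappa_\rho\to0$ as $\rho\to0$.

For a unit vector $u$, the sum $\sum_ju_jV_j$ consists of the first $r$ coordinates of $\sqrt NZu$, plus independent $\mathcal N(0,\rho^2I_r)$ noise. Its density at zero is therefore at least $(2\pi\rho^2)^{-r/2}e^{-N/2}\,\mathbb P(\|Zu\|\le\rho\mid X)$. By (F1), and since $r\ge cN$, a small enough constant $\rho\le1$ gives
$$\mathbb P(\|Zu\|\le\rho\mid X)\le e^{N/2}(12\sqrt e\,\kappa_\rho)^r\le e^{-(K'+1)N}.\tag{3}$$

Put $\delta=\rho/3$, and round each unit vector $u$ to a nearest $u'\in(\delta/(L\sqrt N))\,\mathbb Z^N$. Then $\|u-u'\|\le\delta/(2L)$. On the event in (a), $\|Z\pi u\|\le\delta$ therefore implies $\|Z\pi u'\|\le\rho\|u'\|$. By (3) and Markov's inequality, the fraction of $\pi$ with the latter property exceeds $e^{-K'N}$ with probability at most $e^{-N}$. This fraction depends only on the type of $u'$, and Lemma 6 leaves $e^{o(N)}$ types. A union bound finishes the proof. For the last assertion, take $u=\mathbf 1/\sqrt N$ and $K'=1$. ∎

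**Proof of Proposition 2.** Let $\hat a$ be the baseline posterior mean. Gaussian integration gives
$$m_0=\det(I+vG)^{-1/2}e^{-\|\hat a\|^2/2v}\,\ell_{\hat a}(y).$$
Since ${\rm tr}\,G\ge cN$ and $\|G\|\le L^2$, it follows that $\ell_{\hat a}(y)\ge e^{cN}m_0$.

Also $\|y-Z\hat a\|\le\|y\|\le K\sqrt N$. Hence $\ell_a(y)\ge e^{cN/2}m_0$ for $a=\hat a+\rho\tilde z/\|\tilde z\|$ and $|\rho|\le c'\sqrt N$, with $c'$ small. Taking $Q=\delta_a$ in (2), any $S$ with $\underline P^{\rm list}(S)\ge1-\alpha$ satisfies $\mathcal N(\mu,1)(S)\ge\beta/2$ for all $\mu$ in an interval of length $2c'\sqrt N\|\tilde z\|$. Now
$$|S|=\int_{\mathbb R}\mathcal N(\mu,1)(S)\,d\mu,\tag{4}$$
and $\|\tilde z\|\ge c$ w.h.p. by the law of large numbers. This proves the first claim.

For the second, $N\ge n+1$ eventually. The leading $(n+1)\times(n+1)$ minor of $Z_+$ is analytic on a connected product of spheres. Suppose it vanished identically. Then the functions $\theta\mapsto\sigma(\langle x,\theta\rangle)$ would span a finite-dimensional space. So would the translates of $\varphi\mapsto\sigma(\sqrt d\cos\varphi)$, which would thus be a trigonometric polynomial. By analyticity $\sigma$ would be a polynomial, and a Lipschitz polynomial is affine.

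The minor is therefore nonzero almost surely, and there is $u$ with $Zu=0$ and $\langle\tilde z,u\rangle=1$. Use $a=\hat a+\rho u$ for all $\rho\in\mathbb R$, and apply (4). ∎

### A.2 Reduction to types

Work on the event of Lemma 7, and put
$$\omega=1/(2L),\qquad h=\omega/\sqrt{\log N}.$$
For $k\in\mathbb R^N$, let $\ell'_k(y,\tilde y)$ be the density of $\mathcal N(Z_+k,\ I-\omega^2Z_+Z_+^\top)$. This covariance lies between $\frac34I$ and $I$.

From now on, types are orbits in $(h\mathbb Z)^N$. Each type $t$ defines a model in which $k$ is uniform on $t$ and $(y,\tilde y)\sim\ell'_k$. Write $m_t$ for its marginal density of $y$, and $p_t$ for its predictive. The law of $(k,y)$ in this model does not involve $\tilde x$. Call $t$ *active* if $m_t>m_0/N$.

**Lemma 8 (Lattice Reduction).** *For every $y$, every $\tilde x$ and every exchangeable $Q$, the predictive $p_{\epsilon,Q}$ is within $C/N$ in total variation of a mixture of $p_0$ and the predictives $p_t$ of active types.*

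*Proof.* Let $\gamma$ be the density of $\mathcal N(0,\omega^2I_N)$. The integral of $\gamma(k-a)\ell'_k(y,\tilde y)$ over $k\in\mathbb R^N$ is the original likelihood $\ell_a(y,\tilde y)$. As a function of $k$, the integrand is proportional to a Gaussian density with precision at most $(\omega^{-2}+\frac43L^2)I=\frac43\omega^{-2}I$.

By Poisson summation, replacing the integral by a lattice sum causes a relative error of at most
$$\sum_{j\in\mathbb Z^N\setminus\{0\}}\exp\Big(-\frac{3\pi^2\omega^2\|j\|^2}{2h^2}\Big)\le(1+3N^{-14})^N-1\le N^{-10}.$$
This bound is uniform in $a,y,\tilde y$.

Put $q(k)=h^N\int\gamma(k-a)\,Q(da)$. By exchangeability, $q$ is constant on each type. By Poisson summation again, $\sum_kq(k)\le2$. With $q_t=\sum_{k\in t}q(k)$, we obtain
$$m_Q\,p_Q(\tilde y)=\big(1+O(N^{-10})\big)\sum_tq_t\,m_t\,p_t(\tilde y).$$
Inactive types contribute mass at most $2m_0/N$ to this sum, whereas the denominator in (2) is at least $(1-\epsilon)m_0$. Discard them and renormalize. ∎

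**Lemma 9 (Active Types Have Bounded Norm).** *For every $K$ there is $R$ such that, w.h.p., for all $y$ with $\|y\|\le K\sqrt N$, every active type belongs to the set $\mathcal T_R$ of types with norm at most $R\sqrt N$. Moreover, $\log|\mathcal T_R|\le C(N\log N)^{1/3}$.*

*Proof.* We have $m_0\ge(2\pi)^{-n/2}(1+vL^2)^{-n/2}e^{-K^2N/2}$. If $t\notin\mathcal T_R$ and $\delta R>K$, then Lemma 7(c) gives
$$m_t\le\Big(\frac{2}{3\pi}\Big)^{n/2}\frac1{|t|}\sum_{k\in t}e^{-\|y-Zk\|^2/2}\le\Big(\frac2{3\pi}\Big)^{n/2}\Big(e^{-K'N}+e^{-(\delta R-K)^2N/2}\Big).$$
Choose first $K'$ and then $R$ large. The count is Lemma 6 with $M=R^2N/h^2$. ∎

### A.3 Proof of Theorem 3

Choose $K$ such that $\|y\|\le K\sqrt N$ w.h.p., and condition on $(X,\Theta)$ satisfying Lemmas 7 and 9.

Let $\mu_t$ be the empirical distribution of the entries of a vector in $t$, and let $D_t$ be its number of atoms. Let $\mathbb P_t$ be the law of $(k,y)$ in the model of type $t$. Let $\mathbb P_t^\otimes$ be the corresponding law when the $k_j$ are i.i.d. from $\mu_t$. The baseline law $\mathbb P_0$ of $y$ arises in the same way from i.i.d. $k_j\sim\mathcal N(0,v_1)$, where $v_1=v+\omega^2$.

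Now $\mathbb P_t$ is $\mathbb P_t^\otimes$ conditioned on $k\in t$. This event has probability at least $(N+1)^{-D_t}$ (Cover and Thomas, 2006, Section 11.1). Hence, for any event $E$ determined by $y$,
$$\mathbb P_0(E,\ t\text{ active})\le N\,\mathbb P_t(E)\le N(N+1)^{D_t}\,\mathbb P_t^\otimes(E,\ k\in t).\tag{5}$$

Put $T=Z^\top y$. In all these models $T=Gk+\zeta$, where $\zeta\sim\mathcal N(0,G-\omega^2G^2)$ is independent of $k$.

**Step 1: active types have no large entries.** The event $E=\{\|T\|_\infty\le\log N\}$ holds w.h.p. under $\mathbb P_0$, since the $T_j$ are centered Gaussians of bounded variance.

Let $t\in\mathcal T_R$ have largest absolute entry $B>\log^2N$, and set $U_j=\sum_{i\ne j}G_{ij}k_i+\zeta_j$. If $E$ holds and $k\in t$, then $G_{jj}\ge c$ forces $\max_j|U_j|\ge cB/2$.

Under $\mathbb P_t^\otimes$, Lemma 7 shows that $U_j$ has mean $O(\sqrt{\log N})$ and bounded variance. Its non-Gaussian summands are bounded by $CB\sqrt{\log N/N}$. Bernstein's inequality gives
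$$\mathbb P_t^\otimes(E,\ k\in t)\le4N\exp\Big(-c\min\big\{B^2,\ \sqrt{N/\log N}\big\}\Big).$$

There are at most $2B/h+1$ lattice values in $[-B,B]$. Together with Lemma 6, this bounds both $(N+1)^{D_t}$ and the number of types in $\mathcal T_R$ with this value of $B$ by
$$\exp\Big(C\min\big\{B\log^{3/2}N,\ N^{1/3}\log^{4/3}N\big\}\Big).$$
The second minimum is negligible relative to the first, uniformly in $B>\log^2N$. There are at most $N$ possible values of $B$. Summing (5), we find that w.h.p. all active types lie in
$$\mathcal T_1=\{t\in\mathcal T_R:\ \text{all entries are at most }\log^2N\text{ in modulus}\}.$$
Both $|\mathcal T_1|$ and $(N+1)^{D_t}$, for $t\in\mathcal T_1$, are at most $\exp(\log^4N)$.

**Step 2: active types are nearly Gaussian after smoothing.** Consider the statistics
$$F_{\rm mean}=\frac{\langle Z\mathbf 1,y\rangle}N,\qquad F_{\rm sq}=\frac{\|y\|^2}N,\qquad F_\tau=\frac1N\sum_je^{\mathrm i\tau T_j/G_{jj}}\quad(\tau^2\le\log N).$$
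We claim that under $\mathbb P_0$, and under $\mathbb P_t^\otimes$ for $t\in\mathcal T_1$, each such statistic $F$ satisfies
$$\mathbb P(|F-\mathbb EF|>N^{-1/4})\le\exp(-N^{1/9}).\tag{6}$$

Indeed, $y=A\xi$ with $\|A\|\le C$, where $\xi\in\mathbb R^{N+n}$ has independent coordinates. Each coordinate is standard Gaussian or bounded by $\log^2N$. Treat the real and imaginary parts of $F$ separately. As functions of $\xi$, they satisfy $\|\nabla F(0)\|\le\Lambda/\sqrt N$ and $\|\nabla^2F\|\le\Lambda/N$, with $\Lambda=C\log N$.

Clip the coordinates at $b=N^{1/16}$. This changes $\xi$ with probability at most $CN\exp(-N^{1/8}/2)$, and changes $\mathbb EF$ by $o(1/N)$. On the cube, $F$ is the difference of the convex functions $F+\Lambda\|\xi\|^2/(2N)$ and $\Lambda\|\xi\|^2/(2N)$. Both are $(C\Lambda b/\sqrt N)$-Lipschitz. By (F2), a deviation of order $N^{-1/4}$ has probability at most $C\exp(-cN^{1/4}/\Lambda^2)$. This proves (6).

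Call $t\in\mathcal T_1$ *good* if $|\mathbb E_t^\otimes F-\mathbb E_0F|\le2N^{-1/4}$ for all these statistics. Goodness does not depend on $y$. If $t$ is not good, choose a violating $F$ and put $E_t=\{|F-\mathbb E_0F|\le N^{-1/4}\}$. By (6), both $\mathbb P_0(E_t^c)$ and $\mathbb P_t^\otimes(E_t)$ are at most $\exp(-N^{1/9})$. By (5) and a union bound over $\mathcal T_1$, all active types are good w.h.p.

Fix a good $t$. Let $\bar k$, $\varsigma^2$ and $\hat\mu_t$ be the mean, variance and characteristic function of $\mu_t$. The differences of expectations for $F_{\rm mean}$ and $F_{\rm sq}$ are, respectively,
$$\frac{\bar k\|Z\mathbf 1\|^2}{N}\qquad\text{and}\qquad\frac{\bar k^2\|Z\mathbf 1\|^2+(\varsigma^2-v_1)\,{\rm tr}\,G}{N}.$$
So $|\bar k|+|\varsigma^2-v_1|\le CN^{-1/4}$, by Lemma 7.

Next fix $j$, and put $u_i=\tau G_{ij}/G_{jj}$ for $i\ne j$. By independence,
$$\mathbb E_t^\otimes e^{\mathrm i\tau T_j/G_{jj}}=\hat\mu_t(\tau)\,e^{-\tau^2{\rm Var}(\zeta_j)/(2G_{jj}^2)}\prod_{i\ne j}\hat\mu_t(u_i).$$
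Lemma 7 gives
$$\sum_i u_i^2\le C\tau^2,\qquad \Big|\sum_i u_i\Big|\le C\log N,\qquad \max_i|u_i|\le \frac{C\log N}{\sqrt N}.$$
For $|u|\le1$, Taylor expansion gives $\hat\mu_t(u)=e^{\mathrm i\bar ku-\varsigma^2u^2/2}+O(|u|^3\log^6N)$. All factors have modulus at most one, so the errors add, and
$$\prod_{i\ne j}\hat\mu_t(u_i)=e^{-v_1\sum_i u_i^2/2}+O(N^{-1/4}\log N).$$
Under $\mathbb P_0$ the same formulas hold with $\mathcal N(0,v_1)$ in place of $\mu_t$, and with no error. Averaging over $j$,
$$\mathbb E_t^\otimes F_\tau-\mathbb E_0F_\tau=\big(\hat\mu_t(\tau)-e^{-v_1\tau^2/2}\big)\,\frac1N\sum_je^{-b_j\tau^2}+O(N^{-1/4}\log N),$$
where $0\le b_j\le C_1$ for a constant $C_1\ge1$. Goodness therefore implies
$$|\hat\mu_t(\tau)-e^{-v_1\tau^2/2}|\le N^{-1/10}\qquad\text{for }\tau^2\le\frac{\log N}{10C_1}.$$

Let $f_t$ be the density of $\mu_t*\mathcal N(0,\omega^2)$, and let $f_0$ be that of $\mathcal N(0,v_2)$, where $v_2=v+2\omega^2$. Apply Fourier inversion, using the factor $e^{-\omega^2\tau^2/2}$ to control larger $\tau$. For some constant $c_1\in(0,1/10)$, this yields
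$$\|f_t-f_0\|_\infty\le N^{-c_1}\qquad\text{for all good }t.\tag{7}$$

**Step 3: their posteriors are close in transport distance.** Let $w=k+\omega g$ with $g\sim\mathcal N(0,I_N)$, and generate
$$(y,\tilde y)\mid w\sim\mathcal N(Z_+w,\ I-2\omega^2Z_+Z_+^\top).\tag{8}$$
This reproduces $\ell'_k$. The baseline model corresponds to $w$ having density $\pi_0=f_0^{\otimes N}$. A good type corresponds to a density $\pi_t\le e^{\log^4N}f_t^{\otimes N}$. Let $\nu_0$ and $\nu_t$ be the resulting posteriors of $w$ given $y$. Neither depends on $\tilde x$.

Put $\vartheta=\log^{-4}N$ and $\mathcal I=\{f_0\ge N^{-c_1/2}\}$. By (7), $|f_t/f_0-1|\le N^{-c_1/2}$ on $\mathcal I$. Since $\int_{\mathcal I^c}f_0\le CN^{-c_1/2}$, it follows that $\int_{\mathcal I^c}f_t\le CN^{-c_1/2}$.

Moreover, $f_t(u)/f_0(u)\le Ce^{u^2/(2v_2)}$, and $\mu_t$ is supported in $[-\log^2N,\log^2N]$. Hence $\int(f_t/f_0)^{2\vartheta}f_t\le C$. Using the Cauchy–Schwarz inequality on $\mathcal I^c$, we get
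$$\int(f_t/f_0)^\vartheta f_t\le1+CN^{-c_1/4}.$$

Let $H=N^{1-c_1/5}$ and $A_t=\{\pi_t>e^{2H}\pi_0\}$. On $A_t$ we have $\prod_j(f_t/f_0)(w_j)>e^H$, so Markov's inequality gives
$$\pi_t(A_t)\le\exp\big(\log^4N+CN^{1-c_1/4}-\vartheta H\big)\le e^{-\sqrt N}.$$
Now $\mathbb E_0[(m_t/m_0)\,\nu_t(A_t)]=\pi_t(A_t)$. By Markov's inequality and a union bound, w.h.p. $(m_t/m_0)\,\nu_t(A_t)\le N^{-2}$ for all good $t$.

For every active $t$, it follows that
$$\nu_t(A_t)\le\frac1N,\qquad \frac{d\nu_t}{d\nu_0}=\frac{\pi_t\,m_0}{\pi_0\,m_t}\le Ne^{2H}\quad\text{on }A_t^c.$$
Thus $\nu_t'=\nu_t(\cdot\mid A_t^c)$ is within $1/N$ of $\nu_t$ in total variation, and ${\rm KL}(\nu_t'\|\nu_0)\le3H$. The posterior $\nu_0$ is Gaussian with covariance $\preceq v_2I$. By (F3), there is a coupling $\Gamma_t$ of $\nu_t'$ and $\nu_0$, not depending on $\tilde x$, such that
$$\mathbb E_{\Gamma_t}\|w-w'\|\le C\sqrt H.$$

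**Step 4: the test input does not separate them.** Fix $y$ in the high-probability events above. In model (8), the law of $\tilde y$ given $(w,y)$ is Gaussian. Its variance is at least $1/2$ and does not depend on $w$. Its mean is $\langle\tilde z,Jw\rangle$ plus a term free of $w$, where
$$J=I+2\omega^2Z^\top(I-2\omega^2ZZ^\top)^{-1}Z,\qquad\|J\|\le2.$$
Hence, for every active $t$,
$$d_{\rm TV}(p_t,p_0)\le\frac1N+\Delta_t,\qquad\Delta_t:=\mathbb E_{\Gamma_t}|\langle\tilde z,J(w-w')\rangle|.$$
By Lemma 7(a) and Minkowski's inequality, $\|\Delta_t\|_{\rm sg}\le C\sqrt{H/N}=CN^{-c_1/10}$ as a function of $\tilde x$. The set of active types does not depend on $\tilde x$, so
$$\mathbb P_{\tilde x}\Big(\max_{t\text{ active}}\Delta_t>N^{-c_1/20}\Big)\le2\exp\big(\log^4N-cN^{c_1/10}\big).$$
Lemma 8 and convexity of total variation give $\Delta\le C/N+\max_{t\text{ active}}\Delta_t$, where an empty maximum is zero. This proves the first assertion. The bounds on $\underline P^{\rm set}$ follow, the upper one by taking $Q=P^{\mathcal N}$. ∎

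### A.4 The remaining results

**Proof of Corollary 3.1.** By Theorem 3, $p_0(S)\ge\beta$ is necessary for $\underline P^{\rm set}(S)\ge1-\alpha$, and $p_0(S)\ge\beta+N^{-c}$ is sufficient. Central intervals minimize Lebesgue measure at a given Gaussian probability. Finally, $s^2(\tilde x)\le1+vL^2$, and $\Phi^{-1}$ is Lipschitz near $(1+\beta)/2$. ∎

**Proof of Corollary 3.2.** Let $Q=\delta_a^{\rm sym}$. Since $S$ ignores the order of the features, the proof of Lemma 1 gives $\mathbb P_a(\tilde y\in S)=\mathbb E_Q[p_Q(S)]$. By (2),
$$\epsilon\,m_Q\,(p_Q-p_{\epsilon,Q})=(1-\epsilon)\,m_0\,(p_{\epsilon,Q}-p_0).$$
As $p_{\epsilon,Q}(S)\ge\beta$, we obtain
$$p_Q(S)\ge\beta-\frac{(1-\epsilon)m_0}{\epsilon\,m_Q}\,\Delta.$$
Take expectations, and use $\mathbb E_Q[(m_0/m_Q)\Delta]=\mathbb E_0\Delta$. This tends to zero by Theorem 3, because $\Delta\le1$. ∎

**Proof of Theorem 4.** Fix $(X,\Theta,y)$ satisfying Lemmas 7 and 9, with $\|y\|\le K\sqrt N$. For $t\in\mathcal T_R$, the predictive $p_t$ is a mixture over $k\in t$, with weights that do not depend on $\tilde x$. Its components are Gaussian, with variance at most one and mean $\langle\tilde z,b_k\rangle$, where
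$$b_k=k-\omega^2Z^\top(I-\omega^2ZZ^\top)^{-1}(y-Zk),\qquad\|b_k\|\le C\sqrt N.$$
By Lemma 7(a), $\mathbb E_{\tilde x}\,p_t(|\tilde y|>u)\le2e^{-cu^2}$. The same holds for $p_0$, whose variance is bounded and whose mean is $\langle\tilde z,\hat a\rangle$ with $\|\hat a\|\le vL\|y\|$.

The probability that one of these predictives puts mass more than $1/N$ outside $[-u,u]$ is therefore at most $2N(|\mathcal T_R|+1)e^{-cu^2}$. By Lemma 9, this tends to zero for $u=C(N\log N)^{1/6}$ with $C$ large. Lemma 8 then gives $p_{\epsilon,Q}([-u,u])\ge1-C/N\ge\beta$ for all exchangeable $Q$. ∎

**Proof of Proposition 5.** For a small constant $\kappa>0$, put
$$r=\lfloor\kappa(N/\log N)^{1/3}\rfloor,\qquad\gamma=5\sqrt{\log N},\qquad A=r\gamma,\qquad\lambda_i=A+i\gamma\quad(1\le i\le r).$$
For $i\le r$, set $Z_{ii}^2=1-i/(2r)$ and $Z_{ii}y_i=2A-\lambda_i^2/(8A)$. For $j>r$, set $Z_{jj}=1$ and $y_j=0$. Then $\|y\|^2\le8rA^2\le200\kappa^3N$.

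Changing coordinate $i\le r$ of the weights from $0$ to $\lambda$ adds
$$\lambda\Big(2A-\frac{3\lambda}4+\frac{\lambda^2}{8A}-\frac{(\lambda-\lambda_i)^2}{8A}\Big)$$
to the log-likelihood. At a coordinate $j>r$ it adds $-\lambda^2/2$. The value $\lambda_i$ thus gives a positive gain at coordinate $i$, and a gain smaller by at least $\gamma^2/8>3\log N$ anywhere else.

For $I\subseteq\{1,\dots,r\}$, let $Q_I$ be uniform on the orbit of $a_I=\sum_{i\in I}\lambda_ie_i$. The other points of this orbit have total likelihood at most $((1+N^{-2})^r-1)\,\ell_{a_I}(y)=o(\ell_{a_I}(y))$. Also,
$$m_{Q_I}\ge N^{-r}(2\pi)^{-N/2}e^{-\|y\|^2/2},\qquad m_0\le(2\pi)^{-N/2}(1+v/2)^{-N/2}.$$
For small $\kappa$, therefore, $p_{\epsilon,Q_I}$ is within $o(1)$ of $\mathcal N(\langle\tilde z,a_I\rangle,1)$ in total variation, uniformly in $I$.

W.h.p. at least $r/3$ indices $i\le r$ have $\tilde z_i>0$. Adding them to $I$ one at a time moves this mean from $0$ to at least $rA/(3\sqrt N)\ge c(N/\log N)^{1/6}$, in steps of at most $2A/\sqrt N=o(1)$. Any $S$ of lower probability at least $1-\alpha$ thus has $\mathcal N(\mu,1)(S)\ge\beta/2$ throughout this range of $\mu$. Identity (4) concludes the proof. ∎
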